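# Markov Equivalence Classes of Labeled DAGs Realize Exactly the Convex Geometries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Labeled directed acyclic graphs (LDAGs) encode context-specific independencies, which can reveal more about causal order than conditional independencies do. We ask how much more. To a set $A$ of variables, assign the variables that are ancestors of $A$ in every LDAG of a Markov equivalence class. We show that the operators obtained in this way on subsets of the variables are exactly the convex geometries, and that they determine the possible causal orders. Every convex geometry already occurs with binary variables, three parents per node and a single context variable. For such LDAGs it is NP-complete to decide whether one variable can be a cause of another, and the size of the class is #P-complete to compute and NP-hard to approximate within an exponential factor. These tasks are polynomial for DAGs, and counting remains polynomial for binary LDAGs with two parents per node. Finally, we prove that exact BIC maximization recovers the true class under LDAG-faithfulness.

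**Keywords:** directed graphical models; context-specific independence; Markov equivalence; convex geometries; causal discovery.

## 1. Introduction

Observational data usually identify a causal structure only up to Markov equivalence, so the conclusions we may draw are those shared by a whole class of structures. Context-specific independencies (CSIs), such as $X \perp\!\!\!\perp Y \mid Z=0$, change what these classes are (Boutilier et al., 1996). The labeled DAGs of Pensar et al. (2015) represent CSIs by marking each edge with the contexts in which it is absent.

Hyttinen et al. (2018) used labels for causal discovery by introducing LDAG-colliders and LDAG-non-colliders. A non-collider $(X,Y,Z)$ need not orient any edge, but it still gives a causal conclusion: $Y$ causes $X$ or $Y$ causes $Z$. In an LDAG, unlike in a DAG, an unshielded triple can be neither a collider nor a non-collider, so these conclusions can combine in new ways. This suggests a question. *Which systems of conclusions of the form "$Y$ causes at least one variable in $A$" can an LDAG support? Equivalently, which sets of causal orders can it leave open?*

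In this paper we give a complete answer. The conclusions always obey the axioms of an abstract convex hull, and on a subset of the variables they obey no other law. Our construction also shows that one binary context variable makes several standard computations on equivalence classes intractable.

Section 2 describes the equivalence class of an LDAG, and Section 3 answers the question. Section 4 treats computation, and Section 5 shows that exact score-based learning finds the class. Sections 6 and 7 discuss related work and conclude. The proofs are in Appendix A.

## 2. Labeled DAGs and Their Equivalence Classes

Let $\mathcal V$ be a finite set of variables, where $X$ takes $n(X)\ge2$ values. An LDAG $G$ is a DAG over $\mathcal V$ in which each edge $X\to Y$ carries a label, a set of assignments to $pa(Y)\setminus X$. An assignment $l$ in the label requires all rows that agree with $l$ in the conditional probability table (CPT) of $Y$ to be equal. These equalities partition the rows into *parts*. We write $M(G)$ for the set of positive distributions obtained from such CPTs. The number of parameters, $\dim G$, is the sum over $Y$ of $n(Y)-1$ times the number of parts of $Y$.

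All LDAGs are taken to be *maximal*, meaning that $l$ is in the label whenever its rows lie in one part, and *regular*, meaning that no label contains every assignment. Adding the implied labels and then deleting fully labeled edges achieves this without changing $M(G)$. The input size of an LDAG is the total size of its CPTs.

For an assignment $v$ to all of $\mathcal V$, the DAG $G(v)$ consists of the edges $X\to Y$ whose label does not contain $v[pa(Y)\setminus X]$. Fix a topological order of $G$, and let $pre(Z)$ be the set of nodes before $Z$. Then $M(G)$ consists of the positive distributions satisfying the *ordered statements*

$$X\perp\!\!\!\perp Z\mid S=v[S],\qquad\text{where } X\in pre(Z),\quad S=pre(Z)\setminus X,\quad X\to Z\notin G(v).$$

Two LDAGs are *Markov equivalent* if they have the same model, which is the same as implying the same CSIs. We call the LDAGs equivalent to $G$ the *members* of its class. Ordinary DAGs are Markov equivalent iff they share their skeleton and unshielded colliders (Verma and Pearl, 1990).

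**Definition 1 (Hyttinen et al., 2018)** *Suppose that in some $G(v)$ the node $Y$ is adjacent to $X$ and $Z$, while $X$ and $Z$ are non-adjacent. Then $(X,Y,Z)$ is an LDAG-collider if $X\to Y\leftarrow Z$, and an LDAG-non-collider otherwise.*

**Lemma 2** *(a) $G$ and $H$ are Markov equivalent iff $G(v)$ and $H(v)$ are Markov equivalent for every $v$.*

*(b) Taking underlying DAGs is a bijection from the class of $G$ to the acyclic orientations of its skeleton that have $X\to Y\leftarrow Z$ for every LDAG-collider $(X,Y,Z)$ of $G$ and for no LDAG-non-collider of $G$.*

Part (a) is due to Pensar et al. (2015), and Hyttinen et al. (2018) noted that the conditions in (b) are necessary. We prove both parts, using the edge reversal argument of Chickering (1995) for sufficiency.

## 3. A Characterization of Causal Conclusions

Let $an_H(A)$ consist of $A$ and its ancestors in the underlying DAG of $H$. Throughout, "cause" means ancestor.

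**Definition 3** *A causal order of $G$ is a topological order of some member of its class. The causal hull of $A\subseteq\mathcal V$ is $h_G(A)=\bigcap_H an_H(A)$, where $H$ ranges over the members.*

Thus a node $Y\notin A$ lies in $h_G(A)$ iff every member makes $Y$ a cause of something in $A$. Which variable it causes may depend on the member.

A *convex geometry* on a finite set $T$ is a closure operator $\tau$ on the subsets of $T$ (extensive, monotone and idempotent) with $\tau(\emptyset)=\emptyset$ that satisfies the anti-exchange law (Edelman and Jamison, 1985):

$$Y\in\tau(A\cup Z)\ \Longrightarrow\ Z\notin\tau(A\cup Y)\qquad\text{for distinct } Y,Z\notin\tau(A).$$

A set $A$ is *closed* if $\tau(A)=A$. An order of $T$ is *compatible* with $\tau$ if all its initial segments are closed.

We call an LDAG *simple* if its variables are binary, each node has at most three parents, and $G(v)$ depends on $v$ only through the value of one node.

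**Theorem 4** *For a map $\tau$ on the subsets of a finite set $T$, the following are equivalent.*

1. *There is an LDAG $G$ whose nodes include $T$ such that $\tau(A)=h_G(A)\cap T$ for all $A\subseteq T$.*
2. *There is a simple LDAG with this property.*
3. *$\tau$ is a convex geometry.*

*For any $G$ as in 1, the restrictions to $T$ of its causal orders are exactly the orders compatible with $\tau$.*

The nodes outside $T$ are ordinary observed variables. The next two subsections explain the two directions of the proof.

### 3.1 Computing the Hull

Call $Y\in U$ *removable* from $U\subseteq\mathcal V$ if there is no LDAG-non-collider $(X,Y,Z)$ with $X,Z\in U$, and no LDAG-collider $(Y,W,Z)$ with $W\in U$. A removable node stays removable as $U$ shrinks. This monotonicity gives the anti-exchange law. It also implies that Algorithm 1 returns $h_G(A)$, whichever choices are made.

> **procedure** HULL($G,A$)
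>
> 1. Set $U:=\mathcal V$.
> 2. While some $Y\in U\setminus A$ is removable from $U$, delete $Y$ from $U$.
> 3. Return $U$.

Algorithm 1: Computing the causal hull.

The status of a triple depends on at most three CPTs, so the algorithm runs in polynomial time.

### 3.2 Templates

A *template* consists of a node set $U$, a set $R$ of directed arcs, and node-disjoint undirected paths with two or three nodes each. A *solution* orients the paths so that no path has both of its edges pointing to its middle node, and so that the result together with $R$ is acyclic.

**Lemma 5** *From a template and one solution, we can construct in polynomial time a simple LDAG with $O(|U|+|R|)$ nodes whose members are in bijection with the solutions. The bijection preserves ancestor relations among the nodes of $U$.*

The construction places the arcs in one context and the paths in another. The arcs then constrain the paths only through acyclicity. A three-node path acts as an "or" gate for ancestry, and a chain of such gates can enforce any one statement $Y\in\tau(A)$.

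### 3.3 Examples

For any finite set of points in Euclidean space, Theorem 4 gives a simple LDAG in which $Y$ must be a cause of something in $A$ exactly when $Y$ lies in the convex hull of $A$.

The theorem also limits what CSIs can show. No LDAG leaves open only the orders $XYZ$ and $ZYX$ of three of its variables. Indeed, $\{X,Y\}$ and $\{Y,Z\}$ would be closed, hence so would $\{Y\}$, and $YXZ$ would be compatible too.

Without labels, far fewer convex geometries occur.

**Theorem 6** *If $G$ is an ordinary DAG and $Y\in h_G(A)$, then $Y\in h_G(A')$ for some $A'\subseteq A$ with $|A'|\le2$.*

A six-node LDAG already violates this. Let $C$ be a parent of all other nodes. Let $X_1\to Y\to W$ be present only when $C=0$, and $X_2\leftarrow W\to X_3$ only when $C=1$. Both triples are LDAG-non-colliders, so $Y\in h_G(\{X_1,X_2,X_3\})$. Keeping $C$ as a source and orienting the two paths as suitable chains makes any chosen $X_i$ the only one of the three that $Y$ causes.

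## 4. Computing with an Equivalence Class

Algorithm 1 finds the causal relations that hold in all members. For ordinary DAGs, one can also find in polynomial time those that hold in some member (Perković et al., 2017), and count and uniformly sample the members (Wienöbst et al., 2023). One context variable makes each of these tasks hard.

**Theorem 7** *The following hold for simple LDAGs with $n$ nodes.*

*(a) Deciding whether a given node is an ancestor of another in some member is NP-complete.*

*(b) Counting the members is #P-complete.*

*(c) For some $c>0$, approximating their number within a factor $2^{cn}$ is NP-hard. Unless NP = RP, no polynomial-time sampler is within total variation distance $1/2$ of the uniform distribution on the members.*

The factor in (c) is optimal up to the constant, since there are at most $2^{3n}$ members. The bound of three parents in (b) is also sharp.

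**Theorem 8** *Fix $q$. If every node of $G$ has at most two parents and at most $q$ values, then the members of its class can be counted in polynomial time.*

## 5. Exact Score-based Learning of the Class

To compute the hull from data, we need one member of the true class. Hyttinen et al. (2018) maximize BIC over LDAGs exactly. For their constraint-based algorithm they assume *LDAG-faithfulness*, of which we need only the following special case.

**Assumption 1** *If $X$ and $Z$ are adjacent in $G(v)$, or have a common child in $G(v)$ that belongs to $S$, then $X\not\perp\!\!\!\perp Z\mid S=v[S]$. Here $S$ is any subset of $\mathcal V\setminus\{X,Z\}$.*

For DAGs, the consistency of BIC rests on the fact that a model containing a faithful distribution contains the whole true model (Chickering, 2002). That argument is unavailable here. Variables of an LDAG can be dependent although no single $G(v)$ d-connects them (Hyttinen et al., 2018, Section 3), and LDAG-faithfulness does not forbid such dependencies to vanish. Nevertheless, their vanishing never yields a model with fewer parameters.

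**Theorem 9** *Let $P\in M(G)$ satisfy Assumption 1. If $P\in M(H)$, then $\dim H\ge\dim G$, and equality implies that $H$ is Markov equivalent to $G$. Consequently, for $N$ independent samples from $P$, the probability that every BIC-optimal LDAG is equivalent to $G$ tends to one as $N\to\infty$.*

The proof compares the two models to first order at product distributions, where only the dependencies named in Assumption 1 are visible.

## 6. Related Work

Equivalence of context-specific models has been characterized for LDAGs (Pensar et al., 2015), staged trees (Görgen and Smith, 2018) and CStrees (Duarte and Solus, 2021). These results decide when two given structures are equivalent. We know of no earlier description of the sets of causal orders that a class can have, or of the complexity of counting an LDAG class.

Disjunctive causal statements underlie the logical approach to discovery of Claassen and Heskes (2011). The elimination orders of a chordal graph are a classical source of convex geometries (Farber and Jamison, 1986; see also Berendsohn, 2025). This covers the implication from 1 to 3 in Theorem 4 for DAGs without unshielded colliders. Algorithm 1 follows the sink removal of Dor and Tarsi (1992) and the greedy treatment of AND/OR precedence constraints (Möhring et al., 2004).

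Wienöbst et al. (2023) proved that counting equivalent DAGs is #P-hard when background knowledge is supplied. That problem is polynomial for a bounded number of parents (Sharma, 2023), whereas Theorem 7 uses three parents and no background knowledge. Our reduction for Theorem 7(a) adapts the one for paths with forbidden pairs (Gabow et al., 1976). Related orientation completion problems are studied by Bang-Jensen et al. (2018).

Duarte and Solus (2021) study the local consistency of BIC for CStrees, a subclass of LDAGs. The comparison of graphical models through tangent spaces is developed by Evans (2020). The linear spaces in our proof play the role that characteristic imsets play for DAGs (Studený et al., 2010).

## 7. Conclusion

The causal orders that an LDAG leaves open on a set of variables are those of a convex geometry, and every convex geometry occurs. Under LDAG-faithfulness, this geometry is recovered in the large-sample limit from any BIC-optimal LDAG. Certifying that one variable causes another takes polynomial time, while certifying that it does not is coNP-complete. Our construction uses variables outside $T$, and we have not characterized the geometries that occur with $T=\mathcal V$.

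## Appendix A. Proofs

Let $\mu$ be a positive product distribution on $\mathcal V$, and let $E$ denote expectation under $\mu$. A *generator* of $G$ is a function

$$f(v)=1_B(v[pa(Y)])\,g(v[Y]),$$

where $B$ is a part of the CPT of a node $Y$ and $Eg=0$. Let $\Lambda_\mu(G)$ be the span of the generators. A function $f$ is *additive for* the statement $X\perp\!\!\!\perp Z\mid S=s$ if $E[f\mid x,z,s]$ has the form $\alpha(x)+\beta(z)$.

**Lemma 10** *(i) $\Lambda_\mu(G)$ has dimension $\dim G$. It consists of the functions with mean zero that are additive for all ordered statements of $G$.*

*(ii) If $M(G)\subseteq M(H)$, then $\Lambda_\mu(G)\subseteq\Lambda_\mu(H)$.*

*(iii) If $\Lambda_\mu(G)=\Lambda_\mu(H)$ for all $\mu$, then $G(v)$ and $H(v)$ are Markov equivalent for all $v$.*

**Proof** (i) A function with mean zero decomposes as $f=\sum_Z f_Z$, where

$$f_Z=E[f\mid pre(Z),Z]-E[f\mid pre(Z)].$$

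For a generator at $Y$ we have $f_Y=f$, and the other terms vanish. So $f\in\Lambda_\mu(G)$ iff each $f_Z$ depends on $pre(Z)$ only through the part in the CPT of $Z$. This gives the dimension.

For $S=pre(Z)\setminus X$, the function $f_Z(x,s,z)$ is $E[f\mid x,z,s]$ centered in $z$. Additivity therefore says that $f_Z(x,s,z)$ does not depend on $x$. Over all ordered statements, these equalities generate exactly the parts.

(ii) For a generator $f$ of $G$ and small $\epsilon$, the distribution $\mu\cdot(1+\epsilon f)$ lies in $M(G)$. It satisfies each ordered statement of $H$, so $\log(1+\epsilon E[f\mid x,z,s])$ is a sum of a function of $x$ and a function of $z$. Differentiate at $\epsilon=0$ and apply (i).

(iii) Suppose that $X\to Y$ is in $G(v)$ but $X,Y$ are non-adjacent in $H(v)$. Then $H$ has an ordered statement $X\perp\!\!\!\perp Y\mid S=v[S]$. Let $B$ be the part of $Y$ in $G$ that contains $v$, and take $g\ne0$ with mean zero. The generator $1_Bg$ is additive for this statement.

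Let the marginals of $\mu$ at all other nodes tend to point masses at $v$. In the limit, $1_Bg$ is additive in $(x,y)$ when the other variables are held at $v$. But by maximality it is the product of a non-constant function of $x$ and a non-constant function of $y$, a contradiction. By symmetry, the skeletons agree.

Now suppose that an unshielded triple $(X,Y,Z)$ is a collider in $G(v)$ but not in $H(v)$. In $H$, the node $Y$ precedes the later of $X$ and $Z$. So $H$ has an ordered statement $X\perp\!\!\!\perp Z\mid S=v[S]$ with $Y\in S$. Take $B$ as before and $g(v[Y])\ne0$, and pass to the same limit outside $\{X,Y,Z\}$. We find that $1_B$ is additive in $(x,z)$.

This function equals $1$ at $(v[X],v[Z])$. Since both edges are present, it equals $0$ at some $(x',v[Z])$ and some $(v[X],z')$. Additivity forces the value $-1$ at $(x',z')$, which is impossible. By symmetry, the unshielded colliders agree. ■

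**Proof of Lemma 2** Lemma 10(ii) and (iii) give the "only if" part of (a). Hence all members share the skeleton of each $G(v)$, the LDAG-colliders and the LDAG-non-colliders. Since the DAGs $H(v)$ determine $H$, the map in (b) is well defined and injective.

For surjectivity, let $D$ be an orientation as in (b). Call an edge of $G$ *wrong* if $D$ reverses it. If there is a wrong edge, we construct a member with one wrong edge fewer, which suffices by induction.

In a topological order of $G$, let $Y$ be the first node with a wrong incoming edge. Let $X$ be the last node for which $X\to Y$ is wrong. Any other directed path from $X$ to $Y$ would have no wrong edge, and would close a cycle in $D$. So there is no such path, and some topological order of $G$ has $X$ immediately before $Y$.

We claim that whenever $G(v)$ contains $X\to Y$,

$$pa_{G(v)}(Y)=pa_{G(v)}(X)\cup X. \tag{1}$$

If $W\to X$ is in $G(v)$, then $D$ has $W\to X\leftarrow Y$. So $(W,X,Y)$ is not an LDAG-non-collider, and $W\to Y$ is in $G(v)$. Conversely, let $W\to Y$ be in $G(v)$ with $W\ne X$. Since $D$ has $Y\to X$, the triple $(W,Y,X)$ is not an LDAG-collider. So $W$ and $X$ are adjacent in $G(v)$. The edge is $W\to X$, because there is no second path from $X$ to $Y$. This proves (1).

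Use the order with $X$ immediately before $Y$. Let $S=pre(X)$ and $P_s(x,y)=P(x,y\mid S=s)$. Let $I$ be the set of $s$ for which $X\to Y$ is absent. A *line* is a set of assignments to $S$ obtained by varying one variable. The ordered statements for $X$ and $Y$ require that:

- $P_s$ is a product distribution for $s\in I$;
- $P_s(x)$ is constant on certain lines;
- $P_s(y\mid x)$ is constant on certain lines, for certain $x$.

On a line not contained in $I$, (1) shows that either none or all of the requirements of the last two kinds are imposed. Together they say that $P_s(x,y)$ is constant on the line. On a line contained in $I$, each of them says that one marginal of the product $P_s$ is constant.

All these conditions can also be written as ordered statements with $Y$ before $X$. The other nodes keep their sets of predecessors. So some member has the swapped order as a topological order, and its underlying DAG differs from that of $G$ only in this edge. This proves (b).

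Finally, suppose that all $H(v)$ are equivalent to $G(v)$. By (b), some member $G'$ has the same underlying DAG as $H$. Then $G'(v)=H(v)$ for all $v$, so $G'=H$. ■

**Proof of Lemma 5** For each $u\in U$, with incoming arcs from $w_1,\dots,w_k$, introduce nodes $t_0,\dots,t_k$ and two new parents of $t_0$. Replace these arcs by

$$t_{i-1}\to t_i\leftarrow w_i\quad(1\le i\le k),\qquad t_k\to u.$$

Call all the new edges *fixed*. Orient the paths by the given solution. Add a node $C$ as a parent of every node so far, and give $C$ two new parents $C',C''$. All variables are binary.

Label the fixed edges to be absent exactly when $C=1$, and the path edges to be absent exactly when $C=0$. Two rows in the CPT of a child of $C$ then share a part iff they agree on $C$ and on the parents whose edges are present. So the LDAG is regular and maximal. It is simple, since a node of $U$ has as parents only $C$, its node $t_k$ and at most one path neighbor.

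The triple $(C',C,C'')$ is an LDAG-collider, and $(C',C,X)$ is an LDAG-non-collider for every child $X$ of $C$. So all members agree on the edges at $C$. Each $t_i$ forms an LDAG-collider with its two parents other than $C$. The edge $t_k\to u$ is then forced by the LDAG-non-collider $(t_{k-1},t_k,u)$, where for $k=0$ a new parent of $t_0$ replaces $t_{k-1}$. So all members agree on the fixed edges.

The only triples from Definition 1 that contain a path edge are the three-node paths, and these are LDAG-non-colliders. The fixed edges create the same directed connections among $U$ as the arcs did. Lemma 2(b) now gives the bijection. ■

**Proof of Theorem 4** Clearly 2 implies 1.

*1 implies 3.* By Lemma 2(b), an order is causal iff each node is removable from the initial segment ending at it. Call a set *reachable* if it is obtained from $\mathcal V$ by deleting removable nodes one at a time. The empty set is reachable, because a causal order exists.

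If $U$ and $U'$ are reachable, then $U\cap U'$ can be reached from $U$. To see this, replay the deletions that lead to $U'$, skipping nodes outside $U$. Each deletion is allowed, because removability passes to subsets.

It follows that every chain of reachable sets consists of initial segments of one causal order. In particular, the reachable sets are the sets that are ancestral in some member. They are closed under intersection, so $h_G(A)$ is the least reachable set containing $A$.

This also proves Algorithm 1 correct. Its set $U$ is always reachable and contains $A$, and while $U\ne h_G(A)$ the replay supplies a removable node outside $h_G(A)$.

Hence $\tau$ is a closure operator with $\tau(\emptyset)=\emptyset$. Let $Y,Z\in T\setminus\tau(A)$ be distinct, and take a causal order with initial segment $h_G(A)$. If $Y$ precedes $Z$, then $Z\notin h_G(A\cup Y)$. Otherwise $Y\notin h_G(A\cup Z)$. This is the anti-exchange law.

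*The statement on orders.* An initial segment of a causal order meets $T$ in a closed set, so the restricted order is compatible. Conversely, let $A_1\subset A_2\subset\cdots$ be the initial segments of a compatible order. The sets $h_G(A_i)$ form a chain of reachable sets, so they are initial segments of one causal order. Since $h_G(A_i)\cap T=A_i$, this order restricts to the given one.

*3 implies 2.* For every $A=\{a_1,\dots,a_k\}\subseteq T$ and $Y\in\tau(A)\setminus A$, add the following gadget to a template on $T$. Note that $k\ge1$. Take new paths $x_i-m_i-z_i$ for $1\le i<k$, put $z_0=Y$, and add the arcs

$$z_{i-1}\to m_i,\quad x_i\to a_i\quad(1\le i<k),\qquad z_{k-1}\to a_k.$$

In any solution, each $m_i$ points to $x_i$ or to $z_i$. So $Y$ is an ancestor of some $a_i$. Thus every solution has $\tau(A)\subseteq an(A)$ for all $A\subseteq T$.

We next show that every closed set is an initial segment of a compatible order. Given closed sets $K\subsetneq K'$, choose $Y\in K'\setminus K$ with $\tau(K\cup Y)$ minimal. If this set contained another $Z\notin K$, minimality would give $Y\in\tau(K\cup Z)$, contradicting anti-exchange. So $K\cup Y$ is closed. Repeating this step leads from $\emptyset$ to any closed set, and from there to $T$.

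Fix a compatible order. For each gadget, let $a_j$ be the last element of its set $A$. The initial segment ending at $a_j$ is closed, so $Y$ precedes $a_j$. Orient

$$x_i\to m_i\to z_i\quad(i<j),\qquad z_i\to m_i\to x_i\quad(i\ge j).$$

The new nodes of the gadget span no cycle and are entered only from $Y$. The only exit reachable from $Y$ is $a_j$. So every directed path between nodes of $T$ moves forward in the order, and we have a solution.

If the order has $\tau(A)$ as an initial segment, this solution has $an(A)\cap T\subseteq\tau(A)$. Lemma 5 now gives the required simple LDAG. ■

**Proof of Theorem 6** We use two published facts.

- The essential graph of a DAG is a chain graph with chordal components and no induced $X\to W-Z$. The members arise by orienting each component independently, without cycles or unshielded colliders (Andersson et al., 1997). In particular, a parent of one node of a component is a parent of all its nodes.
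- In a chordal graph, every non-simplicial node lies on a chordless path between two simplicial nodes (Farber and Jamison, 1986). A node is simplicial if its neighbors form a clique.

Let $K$ be the component of $Y$. Let $B$ be the set of nodes of $K$ from which a possibly empty path of directed edges of the essential graph leads to $A$. In any member, a directed path from $Y$ to $A$ stays in $K$ up to its last node in $K$. That node is in $B$, since the first fact lets us bypass the later undirected edges.

Delete simplicial nodes of $K$ outside $B$ for as long as possible, leaving $K'\supseteq B$. Extend the deletions to a perfect elimination order, and orient each edge of $K$ toward the endpoint deleted earlier. This gives a member in which $K'$ is ancestral within $K$. Hence $Y\in K'$.

If $Y\in B$, one element of $A$ suffices. Otherwise $Y$ is not simplicial in $K'$, so it lies on a chordless path between two simplicial nodes $b,b'$ of $K'$. Both are in $B$. No member has a collider on this path, so $Y$ is always an ancestor of $b$ or $b'$. Let $A'$ consist of one element of $A$ reached from each in the definition of $B$. ■

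**Proof of Theorem 7** Lemma 2(b) gives membership in NP and #P. By Lemma 5, it suffices to prove hardness for templates with a known solution.

Both reductions use only two-node paths $u_e-w_e$, with no arc leaving $u_e$ and no arc entering $w_e$. Call $e$ *on* if it is oriented $u_e\to w_e$. If $e$ is off, then $u_e$ is a sink and $w_e$ is a source, so neither lies on a cycle. In both templates, turning everything off is a solution.

(a) Given a CNF formula with $k$ clauses, take nodes $c_0,\dots,c_k$. For each literal occurrence $e$ in clause $i$, add a path $u_e-w_e$ and arcs $c_{i-1}\to u_e$ and $w_e\to c_i$. For complementary occurrences $e$ in clause $i$ and $e'$ in clause $j>i$, add $w_{e'}\to u_e$.

If the formula is satisfiable, turn on one true literal per clause. The nodes $c_i$ and the chosen paths induce a single directed path from $c_0$ to $c_k$. So this is a solution in which $c_0$ is an ancestor of $c_k$.

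Conversely, suppose that $c_0$ is an ancestor of $c_k$ in a solution. Give $c_i$ level $i$. For $e$ in clause $i$, give $u_e$ level $i-1$ and $w_e$ level $i$. Only edges that are on raise the level, so each clause has an occurrence that is on. Choose one per clause. They form a directed path through $c_0,\dots,c_k$, and a complementary pair among them would close a cycle. So the formula is satisfiable.

(b) Given a graph $\Gamma$, take a path $u_e-w_e$ for each vertex $e$, and an arc $w_e\to u_{e'}$ for each ordered pair of adjacent vertices. Two adjacent vertices that are on create a cycle. If there is no such pair, no arc joins two paths that are on, and there is no cycle. So the solutions are the independent sets of $\Gamma$, and counting these is #P-complete (Provan and Ball, 1983).

(c) For some $\delta>0$, it is NP-hard to approximate the independence number $\alpha$ of a graph of maximum degree three within ratio $1+\delta$ (Alimonti and Kann, 2000). Let such a graph have $k$ vertices, so that $\alpha\ge k/4$. Replace each vertex by $r\ge2$ non-adjacent copies, joining copies of adjacent vertices, and apply the construction in (b).

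The LDAG has $n\le\kappa r^2k$ nodes for an absolute constant $\kappa$. Its number of members is $m=\sum_J(2^r-1)^{|J|}$, summed over the independent sets $J$ of the original graph. Hence

$$(2^r-1)^\alpha\le m\le2^k(2^r-1)^\alpha.$$

Put $c=1/(\kappa r^2)$. An estimate of $m$ within $2^{cn}\le2^k$ determines $\alpha$ up to an error of $2k/(r-1)\le8\alpha/(r-1)$. For a sufficiently large constant $r$, this is NP-hard.

Likewise, the members with $|J|<\alpha-2k/(r-1)$ form a fraction at most $2^{-k}$ of the class. A sampler as in the statement would therefore find an independent set within ratio $1+\delta$ of the optimum with probability at least $1/2-2^{-k}$. This gives NP = RP. ■

**Proof of Theorem 8** Call a node with two parents *rigid* if both of its incoming edges have the same direction in all members. Algorithm 1 finds the rigid nodes, since an edge $X\to Y$ is in all members iff $X\in h_G(\{Y\})$.

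*Bases.* Let $Y$ have parents $X,W$. By regularity, some values of $X$ and $W$ make both incoming edges present. A label on an edge between $X$ and $W$ concerns a third variable. So $(X,Y,W)$ is an LDAG-collider unless $X$ and $W$ are joined by an unlabeled edge. If $Y$ is not rigid, this edge exists, and we call it the *base* of $Y$.

At most one edge into a rigid node $W$ is a base. For suppose that $X\to W$ is the base of $Y$, and that the other edge $X'\to W$ is also unlabeled. The nodes $X'$ and $Y$ are non-adjacent, so $(X',W,Y)$ is an LDAG-non-collider. This forces $W\to Y$, and acyclicity forces $X\to Y$. Then $Y$ is rigid, a contradiction.

Let $F$ be the underlying DAG of $G$ without the non-base edges into rigid nodes. Any two parents of a node in $F$ are adjacent in $F$. So the skeleton of $F$ has treewidth at most two.

*Cycles.* Consider an orientation that respects the LDAG-colliders and the edges into rigid nodes. A shortest directed cycle is chordless. Its last node in a topological order of $G$ has its two cycle neighbors as parents in $G$, and cannot be rigid. These neighbors are therefore joined by a base, and the cycle is a triangle of $F$.

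*In-degrees.* Fix a member and a node $W$. Let $Q$ be the set of children of $W$ in $G$ that are parents of $W$ in the member. Each node of $Q$ has at most one other parent in $G$, so $Q$ spans a forest. It therefore contains a set $Q'$ of pairwise non-adjacent nodes with $|Q'|\ge|Q|/2$.

No two edges from $W$ to $Q'$ occur in the same $G(v)$, as they would form an LDAG-non-collider. So if $|Q'|\ge2$, its nodes have the same second parent, and their edges from $W$ are present for disjoint nonempty sets of its values. Thus $|Q'|\le q$, and $W$ has at most $2q+2$ parents in the member.

*Counting.* Give each node a variable ranging over the sets of at most $2q+2$ of its neighbors, representing its parents. Impose the following constraints:

- at each node, the triple conditions of Lemma 2(b) and the directions of incident edges that enter rigid nodes in $G$;
- on each edge of $F$, that exactly one direction is chosen;
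- on each triangle of $F$, that it is not a directed cycle.

By the preceding steps, the satisfying assignments are exactly the members. The domains have polynomial size and the constraint graph has treewidth at most two. Variable elimination therefore counts them in polynomial time. ■

**Proof of Theorem 9** We show that $\Lambda_\mu(G)\subseteq\Lambda_\mu(H)$ for every $\mu$. Take a generator $f=1_Bg$ of $G$ at a node $Y$, and an ordered statement $X\perp\!\!\!\perp Z\mid S=s$ of $H$. The statement holds in $P$. By Assumption 1, for every $v$ extending $s$, the nodes $X,Z$ are non-adjacent in $G(v)$ and have no common child there that belongs to $S$. There are three cases.

- If $Y\notin S\cup\{X,Z\}$, then $E[f\mid x,z,s]=0$.
- If $Y=Z$, then $1_B$ does not depend on $X$ among the assignments extending $s$. So $E[f\mid x,z,s]$ depends only on $z$. The case $Y=X$ is symmetric.
- If $Y\in S$, fix all variables except $X,Z$ consistently with $s$, and view $1_B$ as a table indexed by $(x,z)$. A non-constant row and a non-constant column would meet in a context containing $X\to Y\leftarrow Z$. So the table depends on $x$ alone or on $z$ alone. Since $\mu$ is a product distribution, averaging these tables gives an additive function.

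Lemma 10(i) now gives the inclusion, and hence $\dim G\le\dim H$. If the dimensions are equal, the spaces are equal for every $\mu$. Then $G$ and $H$ are equivalent by Lemma 10(iii) and Lemma 2(a).

The rest is the usual argument for BIC (Haughton, 1988). If $P\notin M(H)$, then $P$, being positive, is not in the closure of $M(H)$. The maximized log-likelihood of $H$ then falls short of that of $G$ by an amount linear in $N$.

If $P\in M(H)$, both maximized log-likelihoods lie between the log-likelihood of $P$ and the saturated maximum. They therefore differ by $O_p(1)$. Unless $H$ is equivalent to $G$, its penalty is larger by at least $(\log N)/2$. There are finitely many LDAGs, so the claim follows. ■
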